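# AccBatchGrad: Optimal Acceleration under the Norm Test with Unknown Smoothness and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBatchGrad minimizes a smooth convex function in $O((1+\omega^2)LR^2/\varepsilon)$ iterations when every batch passes the exact norm test with parameter $\omega$ and the step size is tuned to $L$, $R$ and $\omega$. We give a method, AccBatchGrad, that needs only $O((1+\omega^2)\sqrt{LR^2/\varepsilon})$ such batches, plus an overhead independent of $\varepsilon$. It knows none of $L$, $R$, $\omega$ and uses no function values. The leading term has no logarithmic factor, and it cannot be improved even by methods that know all three constants. If the norm test holds only up to an unknown additive variance $\sigma^2$, the error after $T$ batches grows by a term of order $\sigma/\sqrt T$, up to logarithms. The bounds hold in expectation and use only second moments of the noise.

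## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d} f(w),\qquad f(w)=\mathbb E_\xi[f(w,\xi)],$$
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at $w^*$. We place the starting point at the origin and write $R=\|w^*\|$.

A mini-batch method replaces $\nabla f(w)$ by the average $\nabla f_S(w)$ of the sampled gradients in a batch $S$. It must choose a step size and a batch size. The following rule for the batch size goes back to Byrd et al. [2].

**Definition 1.** A batch passes the *exact norm test* with parameter $\omega$ at $w$ if
$$\mathbb E\|\nabla f_S(w)-\nabla f(w)\|^2\le\omega^2\|\nabla f(w)\|^2 .$$

The exact inner product and orthogonality tests of [3], with parameters $\theta$ and $\nu$, imply this inequality with $\omega^2=\theta^2+\nu^2$.

We use an oracle that also allows the test to fail. A call at $w$ returns a vector $g$ such that, conditionally on the past,
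$$\mathbb E g=\nabla f(w),\qquad \mathbb E\|g-\nabla f(w)\|^2\le\omega^2\|\nabla f(w)\|^2+\sigma^2. \tag{1.1}$$
Averaging $n$ calls at one point divides the variance bound by $n$. A batch that passes the exact test is one call with $\sigma=0$. A single sample with bounded variance is one call with $\omega=0$. Throughout, $\rho=1+\omega^2$, and $T$ is the total number of calls.

For $\sigma=0$, Ostroukhov et al. [1] obtain the rate $\rho LR^2/T$. Momentum improves this to $\rho^2LR^2/T^2$ when $L$ and $\rho$ are known [4]. This raises the following question.

*Can the accelerated rate be attained when neither the smoothness nor the quality of the batches is known?*

### 1.1 Motivation

The exact test involves the true gradient, so implementations use sample versions of it. As shown in [1], the two versions can disagree. The values of $\omega$ and $\sigma$ that hold in (1.1) are therefore unknown, even though the user chooses a nominal test parameter.

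Suppose that an accelerated run fails. Either the step was too long or the batch was too small. A run with step size $\eta$ and batch size $m$ needs about $m\sqrt{R^2/(\eta\varepsilon)}$ calls. Correcting both parameters after every failure can thus lose a polynomial factor, and a grid search loses logarithmic factors. To keep the optimal rate, we have to find out which parameter was wrong.

#### 1.1.1 Example: noise that looks like curvature

Let $\omega>2$ and $h(w)=\pm\nabla f(w)$, with a sign that depends arbitrarily on $w$. Let the oracle return $h(w)$ with probability $1-4/\omega^2$, and $h(w)+\frac{\omega^2}{4}(\nabla f(w)-h(w))$ otherwise. Then (1.1) holds with $\sigma=0$.

A batch much smaller than $\omega^2$ usually has zero sample variance, so it passes every sample variance test. Yet the gradient seems to reverse over arbitrarily short distances. Such a batch suggests a shorter step, although the remedy is a larger batch.

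Our method shortens the step only after a large sample has confirmed high curvature. Checking every step in this way would be too expensive, so a cheap tournament first selects the steps to check.

### 1.2 Contribution

- Under the exact norm test, AccBatchGrad attains $\mathbb E f(\hat w)-f^*=O(\rho^2LR^2/T^2)$ after a burn-in, without knowing $L$, $R$ or $\omega$ (Corollary 1). This rate is minimax optimal (Proposition 5). To our knowledge, it was previously available only with tuning.
- The same output satisfies $\mathbb E\|\nabla f(\hat w)\|=O(\rho^2LR/T^2)$.
- For unknown $\sigma>0$, the gradient bound grows by $\tilde O(\sigma/\sqrt T)$. The function bound grows by $\tilde O(\sigma D/\sqrt T)$, where $D\ge R$ is a search radius (Theorem 4). All tests performed by the method are computed from oracle answers.

The result concerns oracle complexity. Our absolute constants are very large, and we make no claim about practical performance.

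### 1.3 Structure

Section 2 reviews earlier work. Section 3.1 recalls the results that we compare with, Section 3.2 describes the method, and Section 3.3 proves the rates. The technical lemmas are in Appendix A.

## 2 Related work

### 2.1 Adaptive step size

AdaGrad step sizes converge without tuning under (1.1) [5]. For convex problems, Attia and Koren [6] obtain $\tilde O(1/T+\sigma/\sqrt T)$ under almost sure or sub-Gaussian versions of (1.1). Yu, Hong and Lin [7] obtain the same order for an adaptive momentum method.

For $\sigma=0$, condition (1.1) is the strong growth condition. The closest accelerated results are those of Vaswani, Bach and Schmidt [4] and of Gupta, Siegel and Wojtowytsch [8]. Both use $L$ and $\rho$. Yu and Lin [9] study acceleration under more general smoothness and noise. Adam-SHANG [10] has a $T^{-2}$ bound under multiplicative noise, subject to additional conditions.

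The adaptive accelerated methods of [11, 12, 13] are analyzed in terms of a uniform or local noise level. We know of no $T^{-2}$ bound for them under the norm test.

### 2.2 Adaptive batch size

The norm test was combined with AdaGrad in [1, 14]. Accelerated adaptive sampling and step search methods appear in [15, 16, 17]. Their analyses assume that the gradient estimates attain a prescribed accuracy.

Jastrzębski [18] shows that a terminating test on the current sample cannot in general guarantee Definition 1. He gives an implementable, non-accelerated method for known $L$. Ji and Lan [19] adapt both step size and batch size. They use sampled function values and local variances or estimates of them.

We borrow four tools:

- Accumulative regularization, with an outer loop that guesses and checks, is due to Lan, Ouyang and Zhang [20]. It builds on recursive regularization [21, 22].
- Our residual test is a relative error criterion for proximal steps, as in [23].
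- Our robust mean estimate is that of [24, 25].
- Knockout tournaments with growing sample sizes come from noisy maximum finding [26].

The new ingredient is Proposition 3, together with its use to tell curvature from noise.

## 3 Main Results

### 3.1 Background information

The first theorem below is the one that we improve. The second gives the tuned benchmark. Neither is used in our proofs.

**Theorem 1** (Theorem 7 and Corollary 1 in [1]). *Let $\sigma=0$. SGD with step size $\alpha/(\beta+\sum_{i<t}\|g_i\|^2)^{1/2}$, where $\alpha=R$ and $\beta=(8\alpha L\rho)^2$, reaches expected error $\varepsilon$ in $O(\rho LR^2/\varepsilon)$ iterations.*

Other parameters are allowed in [1], under a condition that involves $L$ and $\omega$.

**Theorem 2** (Theorem 2 in [4]). *Let $\sigma=0$. Accelerated SGD, with parameters computed from $L$ and $\rho$, has expected error $O(\rho^2LR^2/T^2)$.*

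For $\mu>0$, let $w_\mu$ minimize $f+\frac\mu2\|\cdot\|^2$, and put
$$\Gamma_\mu=\mu\|w_\mu\|=\|\nabla f(w_\mu)\|.$$
Comparing objective values shows that $\|w_\mu\|\le R$ and that $\|w_\mu\|$ is nonincreasing in $\mu$. Together with strong convexity, this gives
$$\Gamma_\mu\le\mu R,\qquad \Gamma_\mu\le4\Gamma_{\mu/4},\qquad \mu\|p-w_\mu\|\le\|\nabla f(p)+\mu p\|\quad\text{for all }p. \tag{3.1}$$

### 3.2 AccBatchGrad: an algorithm that tells curvature from noise

The inputs are a budget $T\ge2$, a radius $D>0$ and a number $\delta\in(0,1)$. Corollary 1 chooses $D$ and $\delta$ without information about the problem. Set
$$\ell=\lceil\log_2T\rceil,\qquad k=\lceil8\ln(T/\delta)\rceil,\qquad \Lambda=\ell^3k,$$
and note that $k\ge\ell$. Fix the constants
$$\kappa=2^{28},\qquad s=\kappa^{-3/2},\qquad \zeta=10^{-4}s.$$

A *control estimate* $\hat\nabla f(w)$ is computed from $k$ fresh averages of $\lfloor T/(8\Lambda)\rfloor$ calls each. Around each average, take the smallest closed ball that contains more than half of the averages. The estimate is the centre of the smallest of these balls.

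**Definition 2.** A pair $(p,\mu)$ passes the *residual test* if $0<\|p\|\le2D$ and
$$\|\hat\nabla f(p)+\mu p\|\le\mu\|p\|/4.$$

**Definition 3.** A *record* is a triple $(x,y,c)$ with $x,y\in\mathbb R^d$ and $c>0$. Its *score* is
$$\psi=\frac{\|\nabla f(x)-\nabla f(y)\|}{\|\nabla f(x)\|+\|\nabla f(y)\|+c}.$$
An *estimated score* is obtained by substituting estimates for the two gradients. The record passes the *curvature test* if its estimated score, computed from control estimates, exceeds $s/2$.

Algorithm 1 tries to approximate $w_\mu$ and selects records of high score.

**Algorithm 1: Trial$(\mu,\eta,m,b)$**, where $\eta\mu=4^{-I}$ for an integer $I\ge2$.

1. Set $p_0=0$, $F_{-1}=f$ and $\mu_{-1}=0$.
2. For each level $i=0,\dots,I-1$, set
$$\mu_i=4^i\mu,\qquad q_i=2^{i-I},\qquad K_i=\kappa/q_i,\qquad m_i=m\lceil2^i/\ell\rceil,$$
$$\nu_i=b\Big(1+\frac1{\ell\sqrt{q_i}}\Big),\qquad F_i=F_{i-1}+\frac{\mu_i-\mu_{i-1}}2\|\cdot-p_i\|^2.$$
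Start from $x_0=z_0=p_i$. For $t=1,\dots,K_i$, compute
$$\begin{aligned}
y_t&=\tfrac{t-1}{t+1}x_{t-1}+\tfrac2{t+1}z_{t-1},\\
g_t&=(\text{average of }m_i\text{ calls at }y_t)+\nabla(F_i-f)(y_t),\\
x_t&=y_t-\eta g_t,\qquad z_t=z_{t-1}-\tfrac{\eta t}{64}g_t,
\end{aligned}$$
and keep the record $(x_t,y_t,\|g_t\|+\nu_i)$. Then set $p_{i+1}=x_{K_i}$.
3. For each level $i$, play a knockout tournament among its $K_i$ records. In round $j=0,1,\dots$, pair up the survivors. Estimate each score from averages of $\lceil(3/2)^j\rceil m_i$ fresh calls at each of its two points. Keep the record with the larger estimate from each pair.
4. Return $p=p_{I-1}$ and the $I$ winners.

Since $\|x_t-y_t\|=\eta\|g_t\|$, every record satisfies
$$\psi\le L\eta. \tag{3.2}$$

The next statement places no condition on $L\eta$. It says that a trial with a large enough batch is likely either to succeed or to exhibit a step that was too long. The proof is in Appendix A.

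**Proposition 3.** *Suppose that $2\le I\le\ell$, $0<b\le8\Gamma_\mu$, and*
$$m\ge\zeta^{-2}\Big(\rho+\frac{\ell^3\sigma^2}{2^Ib^2}\Big). \tag{3.3}$$
*Then, with conditional probability at least $15/16$, either $\|\nabla f(p)+\mu p\|\le\Gamma_\mu/10$ or some winner has score greater than $3s/4$.*

**Algorithm 2: AccBatchGrad$(T,D,\delta)$.**

1. Compute $g=\hat\nabla f(0)$ and $b=\|g\|$. If $b=0$, return $0$. For $0\le j\le k$, put $v_j=-2^{-j}Dg/b$ and $\lambda_j=2^jb/D$. If $(v_k,\lambda_k)$ fails the residual test, return $0$.
2. By bisection, find $j\ge1$ such that $(v_j,\lambda_j)$ has passed the residual test, and either $j=1$ or $(v_{j-1},\lambda_{j-1})$ has failed it. Store $(v_j,b)$. Set $\mu=\lambda_j/4$, $\eta=1/(4\lambda_j)$, $I=2$ and $m=1$.
3. Repeat the following steps.
   - *Request* a trial of weight $2^Im$. If the total weight of all requests, including this one, exceeds $T/(128\kappa)$, return the stored point with the smallest $b$.
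   - Run Trial$(\mu,\eta,m,b)$.
   - If $(p,\mu)$ passes the residual test, set $b\leftarrow\mu\|p\|$ and store $(p,b)$. Then set $\mu\leftarrow\mu/4$, $I\leftarrow I+1$ and $m\leftarrow1$.
   - Otherwise, if some winner passes the curvature test, set $\eta\leftarrow\eta/4$, $I\leftarrow I+1$ and $m\leftarrow1$.
   - Otherwise, set $m\leftarrow2m$.

### 3.3 AccBatchGrad with exact and inexact norm test

Below, $C$ denotes an absolute constant that may change from line to line.

**Theorem 4.** *Let $f$ be convex and $L$-smooth, and let the oracle satisfy (1.1). Suppose that $R\le D$ and $T\ge(24/\zeta)^2\rho\Lambda$. Then Algorithm 2 makes at most $T$ calls, and its output $\hat w$ satisfies*
$$\mathbb E f(\hat w)-f^*\le C\Big(\frac{\rho^2LR^2}{T^2}+\sigma D\sqrt{\frac\Lambda T}+\delta LD^2\Big),$$
$$\mathbb E\|\nabla f(\hat w)\|\le C\Big(\frac{\rho^2LR}{T^2}+\sigma\sqrt{\frac\Lambda T}+\delta LD\Big).$$

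*Proof.* **Budget.** Executed trials have distinct pairs $(I,m)$, with $m$ a power of two and $2^Im\le T/(128\kappa)$. Hence there are at most $\ell^2$ of them, and every request has $I\le\ell$.

The tournament of level $i$ uses at most $\sum_j4K_im_i(3/4)^j=16K_im_i$ calls. Also,
$$\sum_iK_im_i\le\kappa m\sum_i2^{I-i}(1+2^i/\ell)\le3\kappa2^Im.$$
A trial therefore uses at most $51\kappa2^Im$ calls, and all trials together use at most $T/2$. There are at most $\ell+2+\ell^2(2\ell+1)\le4\ell^3$ control estimates. They also use at most $T/2$ calls.

Put $\Theta=(24/\zeta)\sigma\sqrt{\Lambda/T}$. Call a control estimate *accurate* if
$$\|\hat\nabla f(w)-\nabla f(w)\|\le\zeta(\|\nabla f(w)\|+\Theta). \tag{3.4}$$
Its error is then also at most $2\zeta(\|\hat\nabla f(w)\|+\Theta)$. Let $\mathcal E$ be the event that all control estimates are accurate. Since $4\ell^3\le T$, Lemma 1 gives $\mathbb P(\mathcal E)\ge1-\delta$.

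In the next three steps, we assume that the control estimates involved are accurate.

**Residual test.** Suppose that $(p,\mu)$ passes, and let $b=\mu\|p\|$. Then $\|\hat\nabla f(p)\|\le5b/4$, so
$$\|\nabla f(p)\|\le2b+\Theta. \tag{3.5}$$
If $b\ge\Theta$, then also $\|\nabla f(p)+\mu p\|\le b/2$. By (3.1), $\|p-w_\mu\|\le\|p\|/2$, and hence
$$\|p\|\le2R,\qquad b\le2\Gamma_\mu\le8\Gamma_{\mu/4}. \tag{3.6}$$

Conversely, suppose that $\Gamma_\mu>0$, $\Theta\le8\Gamma_\mu$ and $\|\nabla f(p)+\mu p\|\le\Gamma_\mu/10$. Then $0.9\Gamma_\mu\le\mu\|p\|\le1.1\Gamma_\mu$ and $\|\nabla f(p)\|\le1.2\Gamma_\mu$. Thus $0<\|p\|\le1.1R$, and
$$\|\hat\nabla f(p)+\mu p\|\le(0.1+9.2\zeta)\Gamma_\mu\le\mu\|p\|/4.$$
So the pair passes.

**Curvature test.** Suppose that the current $b$ is at least $\Theta$. Every record has $c\ge b$. By Lemma 2 and (3.4), the score is estimated to within $4\zeta\le s/4$.

Consequently, a record with score above $3s/4$ passes. A record that passes has score above $s/4$, which by (3.2) forces $\eta>s/(4L)$. The reduced step size is therefore at least $s/(16L)$.

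**Initialization.** Here $b=\|g\|$ and $\|\nabla f(0)\|\le2b+\Theta$. Suppose that $b>0$ and $b\ge\Theta$. Then $\lambda_0=b/D\le2\|\nabla f(0)\|/D\le2L$.

If $\lambda_j>8L$, then $\|\nabla f(v_j)-\nabla f(0)\|<b/8$. The errors of the estimates at $0$ and $v_j$ are at most $4\zeta b$ and $3\zeta b$. Since $\lambda_jv_j=-g$, the pair $(v_j,\lambda_j)$ passes. So every pair that fails has $\lambda_j\le8L$. The index found by bisection thus has $\lambda_j\le16L$, and the first step size is at least $1/(64L)\ge s/(16L)$.

It also follows that the algorithm stops in line 1 only if $b\le\Theta$ or $b\le8LD2^{-k}\le8\delta LD$. In that case
$$\|\nabla f(0)\|\le3\Theta+16\delta LD,\qquad f(0)-f^*\le D(3\Theta+16\delta LD). \tag{3.7}$$

**Weight of the requests.** Fix $\beta>\Theta$. Call a request *regular* if all earlier control estimates were accurate and all values of $b$ so far exceed $\beta$. This property is determined by the past. The regular requests form an initial segment of all requests.

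At a regular request, the preceding steps give $b\le8\Gamma_\mu$ and $\eta\ge s/(16L)$. Therefore
$$\beta<8\mu R=\frac{8R}{4^I\eta}\le\frac{128LR}{s\,4^I}. \tag{3.8}$$

Let $M_I=\zeta^{-2}(\rho+\ell^3\sigma^2/(2^I\beta^2))$. Consider a regular request with $m\ge M_I$. If its trial is executed, Proposition 3 applies. Either outcome of that proposition increases $I$, unless one of the new control estimates is inaccurate. So the request is followed by another regular request with the same $I$ with conditional probability at most $1/16$.

Let $\bar m<2M_I$ be the least power of two that is at least $M_I$. Let $J$ count the regular requests with index $I$ and $m>\bar m$. Then $\mathbb P(J\ge j)\le16^{-j}$, so $\mathbb E\,8^J\le2$. The total weight $Y_I$ of the regular requests with index $I$ is at most $2^{I+J+2}M_I$. Hence
$$(\mathbb EY_I^3)^{1/3}\le6\cdot2^IM_I.$$
Only indices $I\le\ell$ that satisfy (3.8) contribute. Minkowski's inequality gives
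$$\Big(\mathbb E\Big(\sum_IY_I\Big)^3\Big)^{1/3}\le C\Big(\rho\sqrt{\frac{LR}\beta}+\frac{\ell^4\sigma^2}{\beta^2}\Big). \tag{3.9}$$

**The output.** Let $b_*$ be the smallest stored value of $b$ if $\mathcal E$ holds and line 3 is reached. Let $b_*=0$ otherwise. If $b_*>\beta$, then every request is regular, including the last one. Thus $\sum_IY_I>T/(128\kappa)$.

Put $B=\rho^2LR/T^2+\Theta$, and note that $\ell^4\sigma^2/T\le\Theta^2$. For $\beta>B$, Markov's inequality and (3.9) give
$$\mathbb P(b_*>\beta)\le C\big(\sqrt{B/\beta}+(B/\beta)^2\big)^3\le C(B/\beta)^{3/2}.$$
Integrating over $\beta$ yields $\mathbb Eb_*\le CB$.

Suppose that $\mathcal E$ holds and line 3 is reached. Then $\|\nabla f(\hat w)\|\le2b_*+\Theta$ by (3.5). We always have $\|\hat w-w^*\|\le3D$. If $b_*\ge\Theta$, then (3.6) gives $\|\hat w-w^*\|\le3R$. By convexity,
$$f(\hat w)-f^*\le9Rb_*+9D\Theta.$$
If $\mathcal E$ holds and the algorithm stops in line 1, we use (3.7). Outside $\mathcal E$, smoothness gives $\|\nabla f(\hat w)\|\le3LD$ and $f(\hat w)-f^*\le\frac92LD^2$. Taking expectations proves both bounds. ∎

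Under the exact test, $D$ appears in the bounds only next to $\delta$, and $\delta$ enters $\Lambda$ only through a logarithm. This removes the need for a bound on $R$.

**Corollary 1.** *Let $\sigma=0$ and $R>0$. Choose any $r>0$, and run Algorithm 2 with $D=r2^{\ell^2}$ and $\delta=T^{-2}2^{-4\ell^2}$. For every*
$$T\ge T_0:=C\rho\log^5(2\rho)+2^{\sqrt{|\log_2(R/r)|}}$$
*we have*
$$\mathbb E f(\hat w)-f^*\le\frac{C\rho^2LR^2}{T^2},\qquad \mathbb E\|\nabla f(\hat w)\|\le\frac{C\rho^2LR}{T^2}.$$
*In particular, $O\big((1+\omega^2)\sqrt{LR^2/\varepsilon}+T_0\big)$ batches suffice for expected error $\varepsilon$.*

*Proof.* Here $\Lambda=O(\ell^5)$, so the first term of $T_0$ ensures the condition on $T$ in Theorem 4. The second term gives $\ell^2\ge|\log_2(R/r)|$. Hence $R\le D\le2^{2\ell^2}R$, which implies $\delta D^2\le R^2/T^2$ and $\delta D\le R/T^2$. ∎

If a rough range $D/Q\le R\le D$ is known, one may instead take $\delta=(QT)^{-2}$. The same bounds then hold once $T\ge C\rho\log^3T\,\log(QT)$.

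Finally, we show that the function bound is optimal. We use the following known fact ([27]; see also the first term of Theorem 1 in [28]). There is an absolute constant $c_0>0$ with this property: in sufficiently high dimension, every randomized method that makes at most $N\ge1$ exact gradient queries has expected error at least $c_0LR^2/N^2$ on some convex $L$-smooth function with $\|w^*\|\le R$. The reduction below uses a standard Bernoulli oracle.

**Proposition 5.** *Let $T\ge\rho$, and let the dimension be sufficiently high. For every method that makes at most $T$ calls, even one that knows $L$, $R$ and $\omega$, there is an instance with $\sigma=0$ and $\|w^*\|\le R$ on which its expected error is at least $c_0\rho^2LR^2/(8T^2)$.*

*Proof.* Let each call return $\rho\nabla f(w)$ with probability $1/\rho$ and $0$ otherwise, independently. Then (1.1) holds with $\sigma=0$. By Markov's inequality, with probability at least $1/2$, at most $2T/\rho$ of the $T$ coin tosses succeed. This event does not depend on $f$. Conditioned on it, the method is a randomized method with at most $\lfloor2T/\rho\rfloor$ exact queries. Apply the quoted bound to that method. ∎

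## 4 Conclusion

Under the exact norm test, the convex complexity improves from $\rho LR^2/\varepsilon$ to the optimal $\rho\sqrt{LR^2/\varepsilon}$. Not knowing $L$, $R$ and $\omega$ costs only a constant factor and an additive term independent of $\varepsilon$.

We do not claim that the additive term is optimal. For $\sigma>0$, our noise term contains logarithms and the radius $D$, so it does not improve the known bounds for purely additive noise. The non-convex theorem of [1] is not addressed here.

## Appendix A. Auxiliary information

**Lemma 1.** *If $T\ge(24/\zeta)^2\rho\Lambda$, a control estimate satisfies (3.4) with conditional probability at least $1-\delta/T$.*

*Proof.* Each average uses at least $T/(16\Lambda)$ calls. Its root mean square error is therefore at most $v=4\sqrt{\Lambda/T}\,(\omega\|\nabla f(w)\|+\sigma)$. It lies within $2v$ of $\nabla f(w)$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half of the averages do so, except with probability at most $e^{-k/8}\le\delta/T$.

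In that case the selected ball has radius at most $4v$ and contains one of these averages. The error is then at most $6v\le\zeta(\|\nabla f(w)\|+\Theta)$. ∎

**Lemma 2.** *If the two gradients of a record are estimated with errors of norm $e_x$ and $e_y$, then the estimated score $\hat\psi$ satisfies*
$$|\hat\psi-\psi|\le\frac{2(e_x+e_y)}{\|\nabla f(x)\|+\|\nabla f(y)\|+c}.$$

*Proof.* Write $\psi=P/Q$ and $\hat\psi=\hat P/\hat Q$ as in Definition 3. Then $\hat\psi-\psi=(\hat P-P)/Q+\hat\psi(Q-\hat Q)/Q$. Both $|\hat P-P|$ and $|\hat Q-Q|$ are at most $e_x+e_y$, and $0\le\hat\psi\le1$. ∎

From now on, we fix a trial that satisfies the hypotheses of Proposition 3. Since $m_i\ge m$ and $m_i\nu_i^2\ge m2^Ib^2/\ell^3$, condition (3.3) gives
$$\omega^2/m_i\le\zeta^2,\qquad \sigma^2/m_i\le\zeta^2\nu_i^2. \tag{A.1}$$
The function $F_i-f$ is quadratic, and its Hessian is $\mu_i$ times the identity. Let $u_i$ minimize $F_i$. Put $\Gamma=\Gamma_\mu$ and
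$$r_i=\|p_i-u_i\|,\qquad d_i=\|p_{i+1}-u_i\|,\qquad N_i=\|\nabla f(u_i)\|+\nu_i.$$

**Lemma 3.** *Conditionally on the records, the score of the winner of a level falls short of the largest score of that level by at most $44\zeta$ in expectation.*

*Proof.* By (A.1), a gradient estimate at a point $w$ in round $j$ has expected error at most $\zeta(2/3)^{j/2}(\|\nabla f(w)\|+\nu_i)$. Since $c\ge\nu_i$, Lemma 2 bounds the expected error of each score by $4\zeta(2/3)^{j/2}$.

In one round, the largest surviving score drops by at most the sum of two errors: that of the best survivor and that of its opponent. Both records are determined before the calls of the round. The total expected drop is thus at most $8\zeta\sum_j(2/3)^{j/2}\le44\zeta$. ∎

**Lemma 4** (compare [20]). *Let $Z_i=\sum_{j<i}\mu_jd_j$. Then $\mu_0r_0=\Gamma$, $r_{i+1}\le d_i$, and*
$$\|\nabla f(u_i)\|\le\Gamma+4Z_i,\qquad \|\nabla F_0(u_i)\|\le4Z_i.$$

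*Proof.* We have $u_0=w_\mu$, which settles the claims at level $0$. Optimality of $u_{i+1}$ means that $\nabla F_i(u_{i+1})=3\mu_i(p_{i+1}-u_{i+1})$. Monotonicity of $\nabla F_i$ then gives $\langle p_{i+1}-u_{i+1},u_{i+1}-u_i\rangle\ge0$. Hence
$$r_{i+1}^2+\|u_{i+1}-u_i\|^2\le d_i^2.$$
Next,
$$\nabla f(u_{i+1})-\nabla f(u_i)=\nabla F_i(u_{i+1})-\mu_i(u_{i+1}-u_i),$$
and this vector has norm at most $4\mu_id_i$. The same holds for $F_0$ in place of $f$, with the coefficient $\mu_i$ in the last term replaced by $\mu_i-\mu$. Sum over the levels. ∎

Call a record *good* if its score is at most $s$. Call a point $y_t$ of level $i$ *steep* if
$$F_i(y_t)-F_i(u_i)<\eta\big(\|\nabla F_i(y_t)\|^2/16-10s^2N_i^2\big).$$
Whether $y_t$ is steep is determined before $g_t$ is drawn.

**Lemma 5.** *(a) A steep point produces a good record with conditional probability at most $8\zeta^2/s^2$.*

*(b) Let $\chi$ be the indicator that level $i$ has no steep point and only good records. Conditionally on the earlier levels,*
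$$\mathbb E[\chi\mu_id_i]\le\frac{12}\kappa\big(\mu_ir_i+\sqrt{q_i}\,N_i\big).$$

*Proof.* Write $F,u,N,K$ for $F_i,u_i,N_i,K_i$. Fix $t$, and put
$$H=\|\nabla F(y_t)\|,\qquad e=g_t-\nabla F(y_t),\qquad \Delta=\nabla f(x_t)-\nabla f(y_t).$$
Let $\mathbb E_t$ denote expectation conditional on everything before $g_t$ is drawn.

We have $\nabla f(y_t)=\nabla F(y_t)-\mu_i(y_t-u)+\nabla f(u)$ and $\mu_i\|y_t-u\|\le H$. So $\|\nabla f(y_t)\|\le2H+\|\nabla f(u)\|$. By (A.1),
$$\mathbb E_t\|e\|^2\le\zeta^2(8H^2+2N^2). \tag{A.2}$$

Suppose that the record of step $t$ is good. Using $H\le\|g_t\|+\|e\|$, we get
$$\|\Delta\|\le s\big(\|\Delta\|+5\|g_t\|+4\|e\|+2N\big).$$
Since $s\le1/21$, this implies $\|\Delta\|\le\frac14\|g_t\|+\frac15\|e\|+2.1sN$.

Now $\nabla F(x_t)=(1-\eta\mu_i)g_t-e+\Delta$, and $\eta\mu_i=q_i^2\le1/4$. Therefore
$$\begin{aligned}
\langle\nabla F(x_t),g_t\rangle&\ge\tfrac12\|g_t\|^2-\|g_t\|(1.2\|e\|+2.1sN)\\
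&\ge\tfrac14\|g_t\|^2-3\|e\|^2-9s^2N^2.
\end{aligned}$$
Convexity gives $F(x_t)\le F(y_t)-\eta\langle\nabla F(x_t),g_t\rangle$. Also, $\|g_t\|^2\ge H^2/2-\|e\|^2$. So every good record satisfies
$$F(x_t)\le F(y_t)-\eta\big(H^2/8-4\|e\|^2-9s^2N^2\big). \tag{A.3}$$

(a) If $y_t$ is steep, then (A.3) and $F(x_t)\ge F(u)$ force $\|e\|^2>H^2/64+s^2N^2/4$. By (A.2) and Markov's inequality, this has probability at most $\zeta^2\max\{512,8/s^2\}=8\zeta^2/s^2$.

(b) Put $a_t=\eta t/64$ and $A_t=\eta t(t+1)/128$. Then $A_ty_t=A_{t-1}x_{t-1}+a_tz_{t-1}$ and $a_t^2\le\eta A_t/32$. Define
$$\Phi_t=A_t(F(x_t)-F(u))+\tfrac12\|z_t-u\|^2,$$
$$U_t=F(y_t)-F(u)-\eta\big(H^2/16-10s^2N^2\big)+4\eta\|e\|^2.$$
Suppose that $y_t$ is not steep. Then $U_t\ge0$ for every value of $g_t$. If the record is good, (A.3) gives $F(x_t)-F(u)\le U_t$. Hence
$$\mathbf 1\{\text{record }t\text{ is good}\}\,\Phi_t\le A_tU_t+\tfrac12\|z_t-u\|^2. \tag{A.4}$$
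The right side contains no indicator, so we may use the unbiasedness of $g_t$. By convexity,
$$A_t(F(y_t)-F(u))\le A_{t-1}(F(x_{t-1})-F(u))+a_t\langle\nabla F(y_t),z_{t-1}-u\rangle.$$
Expand $\|z_t-u\|^2$ and apply $\mathbb E_t$. The inner products cancel, and the right side of (A.4) has expectation at most
$$\Phi_{t-1}+\eta A_t\Big(-\frac{H^2}{16}+10s^2N^2+4\mathbb E_t\|e\|^2+\frac{H^2+\mathbb E_t\|e\|^2}{64}\Big).$$
By (A.2), this is at most $\Phi_{t-1}+11\eta A_ts^2N^2$.

Let $\chi_t$ indicate that the first $t$ steps have no steep point and only good records. We have shown that
$$\mathbb E[\chi_t\Phi_t]\le\mathbb E[\chi_{t-1}\Phi_{t-1}]+11\eta A_ts^2N^2.$$
Thus $\mathbb E[\chi\Phi_K]\le r_i^2/2+11\eta KA_Ks^2N^2$.

Strong convexity gives $\Phi_K\ge A_K\mu_id_i^2/2$. Moreover, $\mu_iA_K\ge\kappa^2/128$, $\eta\mu_iK=\kappa q_i$ and $s^2=\kappa^{-3}$. Therefore
$$\mathbb E[\chi(\mu_id_i)^2]\le\kappa^{-2}\big(128\mu_i^2r_i^2+22q_iN^2\big).$$
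Jensen's inequality completes the proof. ∎

*Proof of Proposition 3.* Let $\chi^{(i)}$ indicate that levels $0,\dots,i$ have no steep point and only good records. Put
$$\Sigma=\sum_{i<I}\mathbb E[\chi^{(i)}\mu_id_i].$$
Each term is finite, by induction from Lemmas 4 and 5(b). We have $\sum_i\sqrt{q_i}\le3$ and $\sum_i\sqrt{q_i}\,\nu_i\le4b\le32\Gamma$. Summing Lemma 5(b) over the levels and using Lemma 4, we obtain
$$\Sigma\le\frac{12}\kappa\Big((\Gamma+4\Sigma)+3(\Gamma+4\Sigma)+32\Gamma\Big).$$
Hence $\Sigma\le500\Gamma/\kappa$.

Now take $i=I-1\ge1$, and suppose that $\chi^{(i)}=1$. The output $p=p_i$ is the point $y_1$ of this level, so it is not steep. With $H=\|\nabla F_i(p)\|$, convexity gives
$$\eta\big(H^2/16-10s^2N_i^2\big)\le F_i(p)-F_i(u_i)\le Hr_i.$$
Since $\eta\mu_i=1/4$, it follows that $H\le64\mu_ir_i+13sN_i$.

Lemma 4 and the bound $\nu_i\le2b$ give $\mu_ir_i\le4Z_i$ and $N_i\le17\Gamma+4Z_i$. From the identity
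$$\nabla F_0(p)=\nabla F_0(u_i)+\nabla F_i(p)-(\mu_i-\mu)(p-u_i)$$
we conclude that $\|\nabla F_0(p)\|\le265Z_i+221s\Gamma$. Therefore
$$\mathbb E\big[\chi^{(I-1)}\|\nabla F_0(p)\|\big]\le265\Sigma+221s\Gamma\le\Gamma/1000.$$

Consider the following three events.

1. We have $\chi^{(I-1)}=1$ and $\|\nabla F_0(p)\|>\Gamma/10$. By Markov's inequality, this has probability at most $0.01$.
2. The trial has a steep point, and the first such point produces a good record. By Lemma 5(a), this has probability at most $8\cdot10^{-8}$.
3. Some level has a record that is not good, and the winner of the first such level has score at most $3s/4$. By Lemma 3 and Markov's inequality, this has probability at most $176\zeta/s=0.0176$.

These probabilities sum to less than $1/16$. Suppose that none of the three events occurs. If some record is not good, then some winner has score above $3s/4$. If all records are good, then there is no steep point, so $\chi^{(I-1)}=1$. In that case $\|\nabla f(p)+\mu p\|=\|\nabla F_0(p)\|\le\Gamma/10$. ∎
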